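\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\QED}{\hfill\ensuremath{\square}}

\begin{document}
\title{The Minimizer That Mini-Batch Adam\\ and AdaGrad Converge To}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Adaptive optimizers fit an overparameterized model along a data-dependent path, and the minimizer they reach depends on this path. We determine this minimizer, and its exact asymptotic test error, for AdaGrad, RMSprop and Adam in the limit of small learning rates. The model is linear with independent Gaussian features. Their variances are essentially arbitrary, the target is arbitrary, and for $N$ samples the batch size $b$ may be as large as $N^{1-\kappa}$. In the limit, the whole path dependence reduces to a change of kernel. The minimizer is the minimum complexity interpolator of a deterministic kernel that depends on the target and on $b$. Large batches lower the weight of exactly those features that carry the signal, by a factor of order $\sqrt b$. Even with isotropic features, this can make the adaptive minimizer worse than the zero predictor while gradient descent learns most of the signal. With power-law variances, adaptivity can instead reduce or remove the error caused by fitting noise.
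\keywords{Overparameterization \and Adaptive optimization \and Batch size.}
\end{abstract}

\section{Introduction}
An overparameterized model can fit its training set in many ways, and the optimizer decides which fit is returned. For a linear or linearized model under squared loss, gradient descent (GD) and stochastic GD return the interpolator closest to the initialization. Its test error is known precisely \cite{hastie,cheng}.

Much less is known for adaptive methods. Nonnenmacher, Reeb and Steinwart \cite{nrs} showed that the adaptive minimizer contains a path-dependent term which changes with the batch size, and they observed a marked effect on the test error. Their formula is expressed through the preconditioners met during training and assumes that these stay close to a constant matrix. It does not say what the preconditioners are or how well the result generalizes. They therefore call for a statistical analysis of the adaptive minimizer. Shah et al.\ \cite{shah} describe this as open even for linear regression.

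We give such an analysis for independent Gaussian features, with no hypothesis on the preconditioners. Our results are the following:
\begin{itemize}
\item We identify the minimizer. It is asymptotically a kernel interpolator, and a closed deterministic system of equations gives the kernel (Thm.~\ref{thm:min}).
\item We obtain its exact asymptotic test error. One formula covers proportional dimensions, power laws and spiked variances, whether or not overfitting is benign (Thm.~\ref{thm:risk}).
\item We determine the kernel in closed form up to constant factors. The batch size matters for a feature once it exceeds the reciprocal of the share of label variance that the feature explains (Thm.~\ref{thm:batch}).
\end{itemize}

\section{Background}
\textbf{Model.} We consider $f_\theta(x)=\phi(x)\theta$ with $\theta\in\RR^P$. The features are $\phi_j=s_j\zeta_j$ with $s_j>0$, and the label is $y=\phi(x)\theta^*+\sigma\xi$, where $\zeta_1,\dots,\zeta_P,\xi$ are independent standard normal variables. Put $w_j=s_j\theta_j$ and $w^*_j=s_j\theta_j^*$. The excess test error is
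\[
\Err(\theta)=\EE_x\big(f_\theta(x)-f_{\theta^*}(x)\big)^2=\|w-w^*\|^2 .
\]
We normalize $\sigma^2+\|w^*\|^2=1$, so that $w_j^{*2}$ is the share of label variance explained by feature $j$. Training starts at $\theta=0$; another initialization only shifts $\theta^*$.

There are $N<P$ independent samples, with feature matrix $\Phi=(s_j\zeta_{ij})$ and labels $Y$. We write
\[
r=(Y-\Phi\theta)/\sqrt N,\qquad z_j=(\zeta_{ij})_{i\le N}/\sqrt N,\qquad c_j=z_j\cdot r .
\]
The training loss is $L=\|r\|^2/2$, and $\partial L/\partial\theta_j=-s_jc_j$. For a positive diagonal matrix $D$, the minimum complexity interpolator of the kernel $\phi(x)D\phi(x')^T$ has the weights
\[
\theta^D=D\Phi^T(\Phi D\Phi^T)^{-1}Y .
\]
With a small learning rate, GD and stochastic GD converge to $\theta^{I}$ at every batch size.

\medskip\noindent\textbf{Optimizers.} Let $g_n$ be the gradient on a batch of $b$ indices, drawn independently and uniformly in each step. The update, taken coordinate-wise with $0/0=0$, is
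\begin{equation}\label{eq:alg}
\theta_{n+1}=\theta_n-\eta_n\,\bar g_n/\sqrt{v_n}.
\end{equation}
Here $\bar g_n$ and $v_n$ are the averages of $g_i$ and $g_i^2$ over $i\le n$ with weights proportional to $\beta_1^{n-i}$ and $\beta_2^{n-i}$. Adam \cite{adam} has $\eta_n=\eta$ and $\beta_1,\beta_2<1$. We count (bias-corrected) RMSprop as its case $\beta_1=0$. AdaGrad \cite{adagrad} has $\beta_1=0$, $\beta_2=1$ and $\eta_n=\eta/\sqrt n$.

The second moment of coordinate $j$ of the batch gradient is $s_j^2Q_j/b$, where
\[
Q_j=(b-1)c_j^2+\sum_i\zeta_{ij}^2r_i^2 .
\]
Define $\tau>0$, the rates $\alpha_j$ and the number $V\in(0,1)$ by
\begin{equation}\label{eq:tau}
\sum_j\frac{s_j}{s_j+\tau}=N,\qquad \alpha_j=\frac{s_j}{\tau},\qquad V=\frac1N\sum_j\Big(\frac{s_j}{s_j+\tau}\Big)^2 .
\end{equation}
After a change of time, the small learning rate limit of \eqref{eq:alg} is
\begin{equation}\label{eq:flow}
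w_j'=\alpha_j\omega_jc_j,\qquad \omega_j=\big(\av{\|r\|^2}/\av{Q_j}\big)^{1/2},
\end{equation}
where the bracket describes the memory of the method:
\begin{equation}\label{eq:mem}
\av{f}_t=f(t)\ \ \text{(Adam)},\qquad
\av{f}_t=\int_0^tf(s)\Big(\int_0^s\|r\|^2\Big)ds\ \ \text{(AdaGrad)}.
\end{equation}
Ratios of brackets at $t=0$ are understood as limits. The following is proved in App.~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
For almost every training set, \eqref{eq:flow} has a unique solution, which converges to an interpolator $\theta_\infty$. Stop \eqref{eq:alg} at the first iterate with $L\le\vartheta$. Let $\eta\to0$, and for Adam let also $\beta_2\to1$ with $\eta/(1-\beta_2)\to0$ and $\beta_1$ fixed. Then the output converges in probability to a point which tends to $\theta_\infty$ as $\vartheta\to0$.
\end{lemma}

We call $\theta_\infty$ the \emph{adaptive minimizer}. We study it as $N\to\infty$, where $P,s,w^*,\sigma,b$ may all depend on $N$. Our only assumption is that, for some fixed $\kappa\in(0,1)$,
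\begin{equation}\label{eq:ass}
V\le1-\kappa,\qquad \sigma^2\ge\kappa,\qquad b\le N^{1-\kappa},\qquad
P,\ \frac{\max_js_j}{\min_js_j}\le N^{1/\kappa}.
\end{equation}
The first condition says that the test error in \eqref{eq:risk} below stays bounded. For isotropic features it reads $N/P\le1-\kappa$.

\section{Impact of adaptive optimization}
Let $\nu$ be the Marchenko--Pastur law \cite{mp} of $\sum_j\alpha_jz_jz_j^T$. This is the probability measure whose transform $m(u)=\int\nu(d\lambda)/(\lambda+u)$ is the positive solution of
\begin{equation}\label{eq:mp}
um+\frac1N\sum_j\frac{\alpha_jm}{1+\alpha_jm}=1\qquad(u\ge0).
\end{equation}
In particular $m(0)=1$. Put $k(t)=\int e^{-\lambda t}\nu(d\lambda)$, and consider the deterministic system
\begin{equation}\label{eq:sys}
\begin{gathered}
\partial_t\rho_j(t,\lambda)=-\lambda\rho_j(t,\lambda)-\gamma_j'(t),\qquad
\gamma_j'=d_jp_j,\qquad p_j=\int\rho_j\,d\nu,\\
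d_j=\frac{\alpha_j}{\sqrt{1+(b+1)w_j^{*2}\av{p_j^2}/\av{R^2}}},\qquad
R^2=\sigma^2k(2t)+\sum_jw_j^{*2}\int\rho_j^2\,d\nu ,
\end{gathered}
\end{equation}
with $\rho_j(0,\lambda)=1$ and $\gamma_j(0)=0$, and with $R$ in place of $\|r\|$ in \eqref{eq:mem}.

Here $\gamma_j$ is the fraction of $w_j^*$ that has been learned, and $\rho_j$ is the part still present in the residual. The residual also shrinks because the other features memorize it, which is the term $-\lambda\rho_j$. The right-hand sides are locally Lipschitz in the past of the solution, $R^2\ge\sigma^2k(2t)$, and $\int\rho_j^2d\nu$ decreases. So there is a unique global solution. The limits $\gamma_j^\infty=\lim_{t\to\infty}\gamma_j(t)$ exist and lie in $(0,1)$, see App.~\ref{app:batch}.

\begin{theorem}\label{thm:min}
Assume \eqref{eq:ass}, and let $D$ be the diagonal matrix with entries
\[
D_j=\frac{\gamma_j^\infty}{s_j^2\,(1-\gamma_j^\infty)} .
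\]
For AdaGrad and for Adam, $\EE_x\big(f_{\theta_\infty}(x)-f_{\theta^D}(x)\big)^2\to0$ in probability.
\end{theorem}

The matrix $D$ does not depend on the sample. It is an outcome of the whole training run, during which the actual preconditioner need not stay near any fixed matrix. The minimizer $\theta^D$ is still random, and the theorem describes its random part as well.

\begin{theorem}\label{thm:risk}
Under \eqref{eq:ass}, in probability,
\begin{equation}\label{eq:risk}
\Err(\theta_\infty)=\frac{\sum_jw_j^{*2}(1-\gamma_j^\infty)^2+\sigma^2V}{1-V}+o(1).
\end{equation}
\end{theorem}

The known formula for GD \cite{hastie,cheng} has the same form, with $s_j^2$ in place of $s_j$ in \eqref{eq:tau} and with $\gamma_j^\infty=\alpha_j/(1+\alpha_j)$. Adaptivity thus has two separate effects. It replaces the variances by their square roots, in the same way for every method and batch size. It also changes the learned fractions $\gamma_j^\infty$, and this is the only place where the method and the batch size enter.

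The difficulty in the proof is that the rates $\alpha_j$ span polynomially many scales, so a direct Gronwall argument fails. We show that only few coordinates ever feel the nonlinearity of the optimizer. The others act as a fixed random matrix. The few nonlinear coordinates decouple from each other whatever their rates are, because the 2-variation of a path is unchanged when each coordinate runs on its own clock.

\section{Impact of the batch size}
Up to constants, the kernel can be read off without solving \eqref{eq:sys}.

\begin{theorem}\label{thm:batch}
Under \eqref{eq:ass} there is $C=C(\kappa)$ such that, for both methods and all $j$,
\begin{equation}\label{eq:D}
\frac1{\sqrt{1+(b+1)w_j^{*2}/\sigma^2}}\ \le\ \tau s_jD_j\ \le\ \min\Big\{1,\frac{C}{\sqrt{1+(b+1)w_j^{*2}}}\Big\}.
\end{equation}
Consequently, up to a factor depending only on $\kappa$ and an additive $o(1)$, the test error $\Err(\theta_\infty)$ equals
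\[
V+\sum_jw_j^{*2}\Big(\frac{\tau_j}{\tau_j+s_j}\Big)^2,\qquad\text{where}\quad \tau_j=\tau\sqrt{1+bw_j^{*2}} .
\]
\end{theorem}

If $b\max_jw_j^{*2}\to0$, the adaptive minimizer is that of the fixed preconditioner $\mathrm{diag}(1/s_j)$. By the upper bound $1$ in \eqref{eq:D}, no batch size gives an asymptotically smaller test error than this preconditioner.

The reason is as follows. For an uninformative feature, $v_n$ consists of batch noise, so its effective learning rate grows like $\sqrt b$. For an informative feature, $v_n$ is dominated by the squared mean gradient once $bw_j^{*2}\gg1$, and the rate stops growing. The uninformative features then fit the labels first.

\begin{example}[Isotropic features]
Let $s_j=1$ and $P/N\to\chi>1$, and spread $w^*$ evenly over $\ell$ coordinates. GD learns the fraction $1/\chi$ of the signal, and its error tends to
\[
(1-\sigma^2)(1-1/\chi)+\sigma^2/(\chi-1).
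\]
For $b=o(\ell)$ the adaptive methods have the same limit. For $\ell=o(b)$ they learn only a fraction of order $\sqrt{\ell/b}$, and their error tends to
\[
\big(\chi(1-\sigma^2)+\sigma^2\big)/(\chi-1).
\]
At $\chi=3/2$ and $\sigma^2=0.1$ these limits are $0.5$ and $2.9$. The zero predictor has error $0.9$.
\end{example}

\begin{example}[Power laws]
Let $s_j^2=j^{-q}$ with $q>1$, let $P=\lceil N^{\pi}\rceil$ with $\pi>1$, and fix a nonzero, finitely supported target. The error of GD tends to $\sigma^2(q-1)$, which is the tempered overfitting of \cite{mallinar}.

For $q>2$, comparing the sums in \eqref{eq:tau} with integrals gives $\tau\asymp N^{-q/2}$ and $V\to1-2/q$. The adaptive error tends to $\sigma^2(q/2-1)$ at every admitted batch size, less than half that of GD.

For $q<2$ one finds $\tau\asymp P^{1-q/2}/N$ and $V\to0$. The adaptive error tends to $0$ if $b\ll N^2/P^{2-q}$, and to that of the zero predictor if $b\gg N^2/P^{2-q}$. For $q=3/2$ and $P=N^3$ the change occurs at $b\asymp\sqrt N$.
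\end{example}

In \cite{nrs} the effect of the batch size was expected to weaken with overparameterization. In the last example, adding features instead lowers the batch size at which learning fails.

\section{Related work}
That adaptive methods select other minimizers than GD was shown by examples in \cite{wilson,gunasekar}. For squared loss, \cite{nrs,shah} express the minimizer through the sequence of preconditioners, \cite{vaswani} studies the norms induced by preconditioners, and \cite{ghane} treats memoryless nonlinear preconditioning of the gradient. The exact test error under a \emph{fixed} preconditioner is computed in \cite{amari}. To our knowledge, the minimizer and its test error had not been determined for the preconditioners that AdaGrad and Adam themselves generate.

The closest result on batch sizes is \cite{tang}, which builds on \cite{zou}. For a convolutional network on feature-plus-noise patches, it proves that Adam fails with batches of order $N$ and succeeds with sufficiently small ones, because large batches favour noise memorization. Our Thm.~\ref{thm:batch} quantifies a similar competition for every target and spectrum in our model. Other batch-dependent or noise-driven biases of Adam concern margins \cite{baek} or sharpness \cite{cattaneo,li}. Sharpness is the same at all minimizers of a linear model.

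The signal-to-noise reading of Adam's step is due to \cite{balles}, and continuous-time limits appear in \cite{barakat,malladi}. A square-root preconditioner arises for one-pass signSGD in \cite{xiao}, where no interpolation takes place. Among our tools, the leave-one-out computations are standard, Lemma~\ref{lem:var} is a variational Rademacher--Menshov argument as in \cite{lewko}, and positivity for log-convex Volterra kernels is classical \cite{gls}.

\section{Discussion}
In our model, mini-batch AdaGrad and Adam converge to a kernel interpolator, and the kernel is fixed by the feature variances, the target and the batch size. Its dependence on the variances can help. Its dependence on the target never helps, and large batches amplify it.

The results concern small learning rates and independent features. They do not cover the correlated tangent features of an actual network, noiseless labels, or batches of size proportional to $N$. In the last case the sampling fluctuations of every $c_j$ enter the preconditioner at leading order, so a different description is needed.

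\appendix
\section{Proofs and technical lemmas}
Positive constants $c,C,\lambda_0$ depend only on $\kappa$ unless stated otherwise. We write $X\preceq Y$ for $X\le N^{o(1)}Y$. Put
\[
\epsilon=N^{-\kappa/20},\qquad n=\lceil N\epsilon^8\rceil,\qquad H_0=\{j:w_j^{*2}>1/(N\epsilon^4)\}.
\]
Then $b\le N\epsilon^{20}$ and $|H_0|\le N\epsilon^4$. A set $H\supset H_0$ is \emph{admissible} if $|H\setminus H_0|\le n$. Let $Z=(z_1,\dots,z_P)$. For an admissible $H$ with complement $B$, put
\[
K=\sum_{j\in B}\alpha_jz_jz_j^T,\qquad \bar y=r(0)-Z_Hw_H^* .
\]
Let $\Pi_\lambda$ be the spectral projection of $K$ onto $[0,\lambda]$, let $\nu_H$ be its empirical spectral measure, and let $k_H(t)=\tr(e^{-tK})/N$.

Fix $u_0$ with $(1-\kappa)(1+1/u_0)^2\le1-\kappa/2$. By \eqref{eq:tau} and \eqref{eq:ass}, at most $(1-\kappa/2)N$ rates exceed $u_0$, and the others sum to at most $(1+u_0)N$. Define
\[
\|v\|_*^2=\sum_{j\in B,\ \alpha_j\le u_0}v_j^2/\alpha_j .
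\]
Solving the first equation of \eqref{eq:sys} gives
\begin{equation}\label{eq:p}
p_j=k-\int_0^tk(t-s)\,d\gamma_j(s)=k-\gamma_j+\cS\gamma_j,\quad
(\cS g)(t):=-\int_0^tk'(s)g(t-s)\,ds .
\end{equation}
The operator $\cS_H$ is defined in the same way from $k_H$. For a constant rate $d_j=\alpha$ we have $\rho_j=e^{-tA}1$, where $A\rho=\lambda\rho+\alpha\int\rho\,d\nu$ is self-adjoint on $L^2(\nu)$. We then write $k_\alpha$ for $p_j$. Its Laplace transform is $m/(1+\alpha m)$, and $\int\rho_j^2d\nu=k_\alpha(2t)$.

Paths on $[0,T]$ are extended by zero to negative times. We set
\[
\|g\|_\var^2=\sup_{t_0<\dots<t_l\le T}\sum_i\|g(t_{i+1})-g(t_i)\|^2,\qquad
\tn{g}^2=\sum_j\|g_j\|_\var^2 .
\]
Note that $\sum_j\sup_tg_j^2\le\tn g^2$. The proofs use Lemmas~\ref{lem:scalar}--\ref{lem:rm} of App.~\ref{app:lemmas}, and we work on the event of Lemma~\ref{lem:rm}.

\subsection{Proof of Thm.~\ref{thm:min}}\label{app:min}
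\textbf{Step 1: Coordinates that stay linear.}
We begin with bounds valid at all times. We have $\omega_j\le1/\min|\zeta_{ij}|\le N^C$. Since $\|Z_H\|^2\le2$ for every admissible $H$, at any time at most $2b<n$ coordinates outside $H_0$ satisfy $b\av{c_j^2}>\av{\|r\|^2}$. The other coordinates outside $H_0$ have $\omega_j\ge c/\log N$. By Lemma~\ref{lem:rm}(i),
\begin{equation}\label{eq:decay}
\|r\|'\le-c\|r\|/\log N .
\end{equation}
Let $T$ be the time at which $\|r\|=\exp(-\sqrt{\log N})$.

Call $j$ \emph{active} at a time when $(b+1)c_j^2\ge\epsilon\|r\|^2$. Let $T'$ be the minimum of $T$ and the first time by which $n$ coordinates outside $H_0$ have been active. Let $H$ consist of $H_0$ and all coordinates active before $T'$. If the count $n$ is reached at $T'$, add coordinates active at $T'$ until $|H\setminus H_0|=n$. The set $H$ is random, but Lemma~\ref{lem:rm} holds for all admissible sets at once.

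On $[0,T']$ define $r^\circ$ by $(r^\circ)'=-Kr^\circ-Z_Hw_H'$ and $r^\circ(0)=r(0)$. Let $K_t=\sum_B\alpha_j\omega_jz_jz_j^T$ and $F=r-r^\circ$. Then
\[
F'=-KF+K^{1/2}f,\qquad f=K^{-1/2}(K-K_t)r .
\]
With $J(t)=\int_0^t\|f\|^2$, this gives $\|F\|^2+\int_0^tF^TKF\le J$.

By variation of constants, $r^\circ$ is within $1/N$ of the subspace $U$ of Lemma~\ref{lem:rm}(iv). As long as $\sqrt J\le\|r\|/\log N$, expanding $\sum_i\zeta_{ij}^2r_i^2$ around the nearest point of $U$ shows that
\[
Q_j=(b+1)c_j^2+\big(1+O(\epsilon+\sqrt J/\|r\|)\big)\|r\|^2 .
\]
Since $\sqrt J/\|r\|$ increases, we obtain for both memories and all $j$
\begin{equation}\label{eq:omega}
\omega_j^{-2}=1+(b+1)\av{c_j^2}/\av{\|r\|^2}+O(\epsilon+\sqrt J/\|r\|).
\end{equation}
For $j\in B$ the middle term is at most $\epsilon$. Hence $K^{-1/2}(K-K_t)K^{-1/2}$ has norm $O(\epsilon+\sqrt J/\|r\|)$, and $r^TKr\le2r^TK_tr\le-(\|r\|^2)'$. It follows that
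\[
J'\le C(\epsilon^2+J)\,(-\log\|r\|)',\qquad\text{so}\qquad J\le\epsilon^2(2/\|r\|)^C\preceq\epsilon^2 .
\]
By continuity the proviso on $J$ holds on all of $[0,T']$. In particular $\|r(t)\|\le2e^{-\lambda_0t/2}$ there. Thus $T'\le C\sqrt{\log N}$ and $1/k_H(T')\preceq1$.

We also need the 2-variation of $F$. Consider its component along an eigenvector of $K$ with eigenvalue $\lambda$, again written $F$. Put $g=\sqrt\lambda|F|+|f|$, so that $|F'|\le\sqrt\lambda\,g$. On an interval $I$ with $\lambda|I|\le1$, the squared increment of $F$ is at most $\int_Ig^2$. If $\lambda|I|>1$, then
\[
\max_IF^2\le|I|^{-1}\int_IF^2+2\int_I|FF'|\le3\int_Ig^2 .
\]
Summing over disjoint intervals and over eigenvectors gives $\|F\|_\var\le C\sqrt J\preceq\epsilon$.

\medskip\noindent\textbf{Step 2: The other coordinates decouple.}
Integration by parts gives
\begin{equation}\label{eq:rcirc}
r^\circ(t)=e^{-tK}(\bar y+Z_Hw_H^*)-Z_Hw_H(t)+\int_0^tKe^{-sK}Z_Hw_H(t-s)\,ds .
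\end{equation}
With $E(t)=Z_H^Te^{-tK}Z_H-k_H(t)I$ we get
\begin{equation}\label{eq:head}
c_H=k_Hw_H^*-w_H+\cS_Hw_H+e,
\end{equation}
where
\[
e(t)=E(t)w_H^*+Z_H^Te^{-tK}\bar y-E(0)w_H(t)-\int_0^tE'(s)w_H(t-s)\,ds+Z_H^TF(t).
\]
Integrate Lemma~\ref{lem:rm}(ii) by parts in $\lambda$. This shows that $E(t)$ and $Z_H^Te^{-tK}\bar y$ have norm at most $C\epsilon$, and that their time derivatives have norm at most $C\epsilon\min(N^C,1/t)$. Therefore $\|e\|_\var\preceq\epsilon(1+\|w_H\|_\var)$. The path $e$ is $N^C$-Lipschitz, so Lemma~\ref{lem:var} yields
\[
\tn e\preceq\epsilon\,(1+\tn{w_H}).
\]
On the other hand, apply Lemma~\ref{lem:scalar}(a) to each equation $w_j'=\alpha_j\omega_jc_j$ with \eqref{eq:head} inserted. It gives $\tn{w_H}\le(2+\tn e)/k_H(T')$. Together,
\begin{equation}\label{eq:e}
\tn{w_H}\preceq1,\qquad\tn e\preceq\epsilon .
\end{equation}
By \eqref{eq:head}, $\sum_H\sup_tc_j^2\preceq1$. So the number of coordinates in $H$ that have been active is $\preceq b/\epsilon$, which is $o(n)$. The count $n$ is therefore not reached, and $T'=T$.

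\medskip\noindent\textbf{Step 3: Comparison with the system \eqref{eq:sys}.}
Fix $T_0\ge1$. In this step $t\le\min(T,T_0)$, and constants may depend on $T_0$.

For $j\in H$, let $\gamma_j^\circ,p_j^\circ$ be the functions of Lemma~\ref{lem:scalar}(b) for the kernel $k_H$ and the true rate $\tilde d_j=\alpha_j\omega_j$. By Lemma~\ref{lem:scalar}(a),
\[
|w_j-w_j^*\gamma_j^\circ|+|c_j-w_j^*p_j^\circ|\le C\sup|e_j| .
\]
By \eqref{eq:e}, the coordinates with $\sup|e_j|\ge\sqrt\epsilon\,|w_j^*|$ contribute $o(1)$ to $\sum_H(w_j^{*2}+\sup w_j^2)$, and we discard them. For the others put
\[
\tilde\gamma_j=w_j/w_j^*,\qquad\tilde p_j=c_j/w_j^*,\qquad\Delta_j(t)=\sup_{s\le t}|\tilde\gamma_j-\gamma_j| .
\]
The function $\gamma_j^\circ$ increases by less than $1$. So in the first expression in \eqref{eq:p} we may replace $k_H$ by $k$ at a cost $o(1)$. Uniformly in $j$,
\begin{equation}\label{eq:tilde}
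\tilde\gamma_j'=\tilde d_j\tilde p_j,\qquad \tilde p_j=k-\tilde\gamma_j+\cS\tilde\gamma_j+o(1),\qquad
(\tilde\gamma_j,\tilde p_j)=(\gamma_j^\circ,p_j^\circ)+o(1).
\end{equation}

Next we compare $\|r\|$ with $R$. By \eqref{eq:rcirc}, $r^\circ=\int d\Pi_\lambda\,\big(e^{-\lambda t}\bar y+Z_H\varrho(\lambda)\big)$ with
\[
\varrho(\lambda)=e^{-\lambda t}w_H^*-w_H(t)+\int_0^t\lambda e^{-\lambda s}w_H(t-s)\,ds,\qquad
\|\varrho\|+\lambda\|\partial_\lambda\varrho\|\le C .
\]
Integration by parts over $[\lambda_0,N^C]$ and Lemma~\ref{lem:rm}(ii),(iii) give
\[
\|r\|^2=\sigma^2k(2t)+\sum_Bw_j^{*2}k_{\alpha_j}(2t)+\int\|\varrho\|^2d\nu_H+o(1).
\]
Replace $w_j$ by $w_j^*\gamma_j^\circ$, at a cost $o(1)$. The last integral becomes
\[
\sum_Hw_j^{*2}\iint k_H(2t-s-s')\,\mu_j(ds)\mu_j(ds'),
\]
where $\mu_j$ is the unit mass at $0$ minus $d\gamma_j^\circ$ on $[0,t]$. Its total variation is at most $2$, so $k_H$ may again be replaced by $k$.

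For $j\in B$, \eqref{eq:dbounds} below gives $d_j=\alpha_j(1+O(\epsilon))$. By Lemma~\ref{lem:scalar}(a), $\gamma_j$ is then within $C\epsilon$ of the solution with constant rate $\alpha_j$. Finally, a change of $\gamma_j$ changes $\rho_j$ by at most twice as much in supremum norm. We conclude that
\begin{equation}\label{eq:R}
\big|\|r\|^2-R^2\big|\le o(1)+C\sum_jw_j^{*2}\Delta_j,
\end{equation}
and that $\|r\|$ and $R$ lie in $[c,2]$. In particular $T>T_0$.

Choose $\delta\to0$ such that $\delta^2$ bounds the error terms in \eqref{eq:omega}, \eqref{eq:tilde} and \eqref{eq:R}. Put $\cE(t)=\delta+\sup_{s\le t}|\,\|r\|-R\,|$. We claim that
\begin{equation}\label{eq:claim}
\Delta_j(t)\le C\delta+C\int_0^t\cE\,d\gamma_j ,
\end{equation}
with $C$ independent of $\alpha_j$, $w_j^*$ and $b$. Drop the index $j$, and write $h=(b+1)w^{*2}$ and $a=\alpha/\sqrt{1+h}$.

\emph{Adam.} The function $\Psi(p,R)=\alpha p/\sqrt{1+hp^2/R^2}$ increases in $p$. We have $\gamma'=\Psi(p,R)$ and $\tilde\gamma'=(1+O(\delta^2))\Psi(\tilde p,\|r\|)$. Hence
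\[
(\tilde\gamma-\gamma)'=\hat d\,(\tilde p-p)+O(\cE)\gamma'
\]
for some function $\hat d\ge0$. Now \eqref{eq:tilde} and Lemma~\ref{lem:scalar}(a) give \eqref{eq:claim}.

\emph{AdaGrad.} Here $(\tilde\gamma-\gamma)'=\tilde d(\tilde p-p)+(\tilde d/d-1)\gamma'$, so
\begin{equation}\label{eq:ada}
\Delta(t)\le C\delta^2+C\int_0^t|\tilde d/d-1|\,d\gamma .
\end{equation}
The memory weights $\int_0^s\|r\|^2$ and $\int_0^sR^2$ are both of order $s$, and their ratio is $1+O(\cE)$. Put $t_*=\min(t,1/(1+a))$.

Let $c_0=k(1)\ge c$. As long as $t\le1$ and $\tilde p$ has stayed above $c_0/2$, we have $0\le\tilde\gamma'\le Ca$ and $\tilde p\ge c_0-\tilde\gamma-\delta^2$. The same holds for $p$. Thus
\begin{equation}\label{eq:early}
p,\ \tilde p\ge c_0/2\quad\text{on}\quad[0,c/(1+a)],
\end{equation}
and $\av{p^2},\av{\tilde p^2}\ge ct_*^2$.

In the other direction, $d,\tilde d\ge ca$. Lemma~\ref{lem:scalar}(c) gives
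\[
\int_0^tsp\,ds\le\frac Ca\int_0^ts\,d\gamma\le\frac Ca\int_0^t(1-\gamma)\le\frac C{a^2},
\]
and likewise for $p^\circ$. For $t\le1/(\delta(1+a))$ we have $\delta t\le t_*$, and so $\av p,\av{|\tilde p|}\le Ct_*^2$. Since $|\tilde p-p|\le2\Delta+\delta^2$, it follows that
\[
|\av{\tilde p^2}-\av{p^2}|\le C(\Delta+\cE)\,t_*^2 .
\]
Both brackets are of order $t_*^2$, so $|\tilde d/d-1|\le C(\Delta+\cE)$. The measure $d\gamma$ has mass at most $1$, and Gronwall's inequality in \eqref{eq:ada} proves \eqref{eq:claim} for these $t$. Later times $t\le T_0$ occur only if $a\ge1$. There, Lemma~\ref{lem:scalar}(c) and monotonicity put $1-\gamma$ and $1-\gamma^\circ$ in $[0,C/(at)]\subset[0,C\delta]$. This proves the claim.

By \eqref{eq:R} and \eqref{eq:claim}, $\cE(t)\le C\delta+C\int_0^t\cE\,d\Gamma$, where $\Gamma=\sum_jw_j^{*2}\gamma_j$ is increasing and at most $1$. Hence $\cE\le C\delta$, and
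\begin{equation}\label{eq:headlimit}
\sum_H\big(w_j(T_0)-w_j^*\gamma_j(T_0)\big)^2=o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: The limit point.}
Put $\bar w_j=\gamma_j^\infty w_j^*$ and $v^\circ=K^{-1}(r(0)-Z_H\bar w_H)$. Let $w^\circ$ equal $\bar w_j$ on $H$ and $\alpha_jz_j\cdot v^\circ$ on $B$. It satisfies $Zw^\circ=r(0)$, so it interpolates. By Lemma~\ref{lem:rm}(i), two interpolators are close as soon as they are close in $\|\cdot\|_*$. We show that both $\theta_\infty$ and $\theta^D$ correspond to vectors close to $w^\circ$.

We have $K\int_0^{T_0}r^\circ=r(0)-Z_Hw_H(T_0)-r^\circ(T_0)$. By Step 1, \eqref{eq:headlimit} and Lemma~\ref{lem:scalar}(d),
\[
\Big\|\int_0^Tr-v^\circ\Big\|\le Ce^{-\lambda_0T_0/2}+o(1),
\]
with $C$ independent of $T_0$. So the left side is $o(1)$. On $[0,T]$ we have $\omega_j=1+o(1)$ uniformly on $B$. Hence $\|w(T)-w^\circ\|_*=o(1)$.

For $t\ge T$ we claim that $\|w'\|_*\le C\|r\|\log^2N$. For Adam this follows from Lemma~\ref{lem:rm}(v). For AdaGrad, $\av{Q_j}$ increases, while $\av{\|r\|^2}_t=\frac12(\int_0^t\|r\|^2)^2$ grows only by a factor $1+o(1)$ after $T$, by \eqref{eq:decay}. So $\omega_j\le2$ on $B$, and Lemma~\ref{lem:rm}(i) applies. Using \eqref{eq:decay} again, $\int_T^\infty\|w'\|_*=o(1)$. Therefore $\|w(\infty)-w^\circ\|=o(1)$.

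Now let $\hat w_j=s_j\theta_j^D$ and $\hat\alpha_j=s_j^2D_j$. Then $\hat w_j=\hat\alpha_jz_j\cdot\hat v$ for a vector $\hat v$ satisfying $\hat K\hat v=r(0)-Z_H\hat w_H$, where $\hat K=\sum_B\hat\alpha_jz_jz_j^T$. Eliminating $\hat v$ gives
\[
\big(\mathrm{diag}(1/\hat\alpha_j)+Z_H^T\hat K^{-1}Z_H\big)\hat w_H=Z_H^T\hat K^{-1}r(0).
\]
By \eqref{eq:D}, $\hat\alpha_j=\alpha_j(1+O(\epsilon))$ on $B$, so $\|\hat K^{-1}-K^{-1}\|\le C\epsilon$. By Lemma~\ref{lem:rm}(ii),(iii), $Z_H^T\hat K^{-1}Z_H=I+o(1)$, and the right side is $w_H^*+o(1)$. Since $\hat\alpha_j/(1+\hat\alpha_j)=\gamma_j^\infty$, we get $\hat w_H=\bar w_H+o(1)$ and then $\hat v=v^\circ+o(1)$. Hence $\|\hat w-w^\circ\|=o(1)$. This last paragraph is valid for every admissible $H$. \QED

\subsection{Proof of Thm.~\ref{thm:risk}}
By Thm.~\ref{thm:min} and the last paragraph, it suffices to compute $\|w^\circ-w^*\|^2$ for the deterministic set $H=H_0$. Put
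\[
M=\mathrm{diag}(\alpha_B)Z_B^TK^{-1},\qquad W=\mathrm{diag}(w_B^*),\qquad\sigma_H^2=\|w_H^*-\bar w_H\|^2 .
\]
Since $Z_BM=I$ and $\|Mv\|_*^2\le v^TK^{-1}v$, Lemma~\ref{lem:rm}(i) gives $\|M\|\le C$. We have
\[
w_B^\circ-w_B^*=M\xi'-(I-MZ_B)w_B^*,
\]
where $\xi'\sim\mathcal N(0,(\sigma^2+\sigma_H^2)I/N)$ is independent of $Z_B$.

Multiplying the columns of $Z_B$ by independent signs preserves their law and turns $\|(I-MZ_B)w_B^*\|^2$ into a quadratic form in these signs. By (F1) below, $\|(I-MZ_B)W\|=o(1)$, and its Frobenius norm is bounded. So (F2) gives
\[
\|w_B^\circ-w_B^*\|^2=(\sigma^2+\sigma_H^2)\frac{\|M\|_F^2}N+\sum_Bw_j^{*2}\|(I-MZ_B)\mathbf e_j\|^2+o(1).
\]

Let a subscript $-j$ denote removal of column $j$. Removal changes $K^{-1}$, $K^{-2}$ and $M^TM$ by matrices of bounded rank and norm. By (F2), uniformly in $j$, the quadratic forms of $z_j$ in $K_{-j}^{-1}$, $K_{-j}^{-2}$ and $M_{-j}^TM_{-j}$ equal $1$, $m_2:=\tr(K^{-2})/N$ and $\|M\|_F^2/N$, up to $o(1)$. The Sherman--Morrison formula gives
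\[
K^{-1}z_j=\frac{1+o(1)}{1+\alpha_j}K_{-j}^{-1}z_j,\qquad
\|(I-MZ_B)\mathbf e_j\|^2=\frac{1+\|M\|_F^2/N+o(1)}{(1+\alpha_j)^2}.
\]
Moreover,
\begin{align*}
1+o(1)=\tfrac1N\tr K^{-1}&=\tfrac1N\textstyle\sum_B\alpha_j\|K^{-1}z_j\|^2=(1-V)m_2+o(1),\\
\tfrac1N\|M\|_F^2&=\tfrac1N\textstyle\sum_B\alpha_j^2\|K^{-1}z_j\|^2=Vm_2+o(1).
\end{align*}
Thus $\|M\|_F^2/N=V/(1-V)+o(1)$. On $B$ we have $1/(1+\alpha_j)=1-\gamma_j^\infty+o(1)$. Adding the error $\sigma_H^2$ on $H$ gives \eqref{eq:risk}. \QED

\medskip
The same computation, with $s_j^2$ in place of $s_j$ and $\hat\alpha_j=\alpha_j$, gives the formula for GD used in the examples.

\subsection{Proof of Thm.~\ref{thm:batch}}\label{app:batch}
The bounds \eqref{eq:D} concern only the system \eqref{eq:sys}, and their proof does not use Thms.~\ref{thm:min} and~\ref{thm:risk}. Drop the index $j$, and put $h=(b+1)w^{*2}$, $a=\alpha/\sqrt{1+h}$ and $X=\av{p^2}/\av{R^2}$.

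Lemma~\ref{lem:scalar}(b) gives $0<p\le k$, and Jensen's inequality gives $R^2\ge\sigma^2k(2t)\ge\sigma^2k(t)^2$. So $X\le1/\sigma^2$ and
\begin{equation}\label{eq:dbounds}
\alpha/\sqrt{1+h/\sigma^2}\le d\le\alpha .
\end{equation}
By Lemma~\ref{lem:scalar}(b),(c), the number $\hat\alpha=\gamma^\infty/(1-\gamma^\infty)$ lies between the same bounds. Since $\tau s_jD_j=\hat\alpha/\alpha$, it remains to show $\hat\alpha\le Ca$.

Let $c_0=k(1)$, and note $R\le1$. While $t\le1$ and $p$ has stayed above $c_0/2$, we have $\gamma'\le Ca$ and $p\ge c_0-\gamma$. So $p\ge c_0/2$ on $[0,c/(1+a)]$. By Lemma~\ref{lem:scalar}(d),
\[
1-\gamma^\infty=\int_0^\infty p\ge\frac c{1+a}.
\]
This settles $a\ge1$.

For $a\le1$ we show $\gamma^\infty\le Ca$. We use $d\le a\max(1,X^{-1/2})$ and $p,R\le e^{-\lambda_0t}$. For Adam, $\gamma'\le a\max(p,R)$. For AdaGrad, $X\ge c$ on $[0,c]$. Afterwards the numerator of $X$ is at least $c$, and its denominator $\frac12(\int_0^tR^2)^2$ is at most $C$. So $\gamma'\le Cap$. In both cases $\gamma^\infty\le Ca$.

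The statement on the test error follows from Thm.~\ref{thm:risk} and $1-\gamma^\infty=1/(1+\hat\alpha)$. \QED

\subsection{Technical lemmas}\label{app:lemmas}
\begin{lemma}\label{lem:scalar}
Let $\nu$ be any compactly supported probability measure on $[\lambda_0,\infty)$ with $m(0)\in[1/2,2]$, and define $k,m,\cS$ from it. For a locally bounded $d\ge0$, let
\[
\gamma'=d\,(g-\gamma+\cS\gamma)+f,\qquad\gamma(0)=0 .
\]
\begin{itemize}
\item[(a)] On $[0,T]$, $\sup|\gamma|\le(\sup|g|+\int|f|)/k(T)$. If $f=0$ and $d>0$, then also $\|\gamma\|_\var\le\|g\|_\var/k(T)$.
\item[(b)] Let $g=k$, $f=0$ and $p=k-\gamma+\cS\gamma$. Then $0<p\le k(1-\gamma)$, and $\gamma$ is nondecreasing in $t$ and in the function $d$.
\item[(c)] In (b), a constant rate $d_0$ gives $\gamma^\infty=d_0m(0)/(1+d_0m(0))$. If $d\ge d_0$, then $\int_0^T(1-\gamma)\le C(1+T)/d_0$.
\item[(d)] In (b), if $m(0)=1$, then $1-\gamma^\infty=\int_0^\infty p$ and $\gamma^\infty-\gamma(t)\le e^{-\lambda_0t}/\lambda_0$.
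\end{itemize}
\end{lemma}
\textbf{Proof.} (a) Let $(\mathcal Ag)(t)=\int_0^td(s)e^{-\int_s^td}g(s)\,ds$. Then
\[
\gamma=\mathcal A(g+\cS\gamma)+\int_0^te^{-\int_s^td}f(s)\,ds .
\]
The operators $\mathcal A$ and $\cS$ preserve positivity. In supremum norm they have norm at most $1$ and $1-k(T)$. The operator $\cS$ is a mixture of delays of total mass $1-k(T)$. In the clock $\int_0^td$, the operator $\mathcal A$ is a mixture of delays of total mass at most $1$. Delays do not increase $\|\cdot\|_\var$, and changes of clock preserve it. Both bounds follow.

(b) We have $p/k=1-\int_0^t[k(t-s)/k(t)]\,d(s)p(s)\,ds$. Since $k$ is log-convex, the ratio in brackets is nonincreasing in $t$. While $p>0$, this gives $(p/k)'\ge-d\,p/k$, so $p$ never vanishes. The ratio is at least $1$, so $p\le k(1-\gamma)$. For rates $d_1\ge d_2$, the difference $\gamma_1-\gamma_2$ solves the equation with rate $d_1$, $g=0$ and $f=(d_1-d_2)p_2\ge0$. It is nonnegative by the Neumann series of $\mathcal A\cS$.

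(c) For the constant rate, $p$ has Laplace transform $m/(1+d_0m)$. Its value and derivative at $0$ give $\gamma^\infty$ and
\[
\int_0^\infty(\gamma^\infty-\gamma)=\frac{d_0|m'(0)|}{(1+d_0m(0))^2}\le\frac C{d_0}.
\]
Now use monotonicity in $d$.

(d) Define $\rho$ as in \eqref{eq:sys}. Then $(\int\rho^2d\nu)'=-2\int\lambda\rho^2d\nu-2dp^2$, so $\int\rho^2d\nu\le e^{-2\lambda_0t}$. Also $(\int\lambda^{-1}\rho\,d\nu)'=-p-\gamma'$. Integrate this identity from $t$ to $\infty$. \QED

\begin{lemma}\label{lem:var}
If a vector-valued $g$ is $N^C$-Lipschitz on $[0,T]$ and $T\le N$, then
\[
\|g\|_\var\le\tn g\le C'\|g\|_\var\log N+1/N .
\]
\end{lemma}
\textbf{Proof.} The first bound is immediate. Let $S_{lj}^2$ be the sum of the squared increments of $g_j$ over the $2^l$ dyadic subintervals of $[0,T]$ of level $l$. Up to endpoints, every interval is a disjoint union of dyadic intervals with at most two of each level. Hence $\|g_j\|_\var\le|g_j(0)|+\sqrt2\sum_lS_{lj}$. Now apply Minkowski's inequality in $j$ and use
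\[
\Big(\sum_jS_{lj}^2\Big)^{1/2}\le\min\big(\|g\|_\var,\ N^{C+1}2^{-l/2}\big).\tag*{$\square$}
\]

\medskip
The last lemma uses two standard facts \cite{gordon,vershynin}.
\begin{itemize}
\item[(F1)] Fix $t_j\in[0,1]$ and a set $S$. With probability $1-Ce^{-c\delta^2N}$, the square roots of all eigenvalues of $\sum_jt_jz_jz_j^T$ lie within $1+\delta$ of $(\sum_jt_j/N)^{1/2}$, and $\|Z_Sv\|\ge(1-\sqrt{|S|/N}-\delta)\|v\|$ for all $v$.
\item[(F2)] For a standard normal or Rademacher vector $g$ and a fixed symmetric $M$, we have $|g^TMg-\tr M|\le\delta$ with probability $1-2\exp(-c\min(\delta^2/\|M\|_F^2,\delta/\|M\|))$. Consequently, let $G$ have $N$ rows, at most $\ell\le N$ columns and independent $\mathcal N(0,1/N)$ entries, and fix $v$. With probability $1-4e^{-\ell}$,
\[
\|G^TMG-\tfrac1N(\tr M)I\|\le C\|M\|\sqrt{\ell/N},\qquad\|G^Tv\|\le C\|v\|\sqrt{\ell/N}.
\]
\end{itemize}

\begin{lemma}\label{lem:rm}
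The measure $\nu$ of \eqref{eq:mp} has compact support in $[\lambda_0,\infty)$, and $k(t)\ge ce^{-Ct}$. With probability tending to $1$, we have $\|r(0)\|=1+o(1)$ and $N^{-C}\le\zeta_{ij}^2\le C\log N$ for all $i,j$, and the following hold uniformly over all admissible $H$.
\begin{itemize}
\item[(i)] The spectrum of $K$ lies in $[\lambda_0,N^C]$, $k_H(t)\ge ce^{-Ct}$, and $\|\sum_{\alpha_j\le u_0}\alpha_jz_jz_j^T\|\le C$. Every $v\in\RR^P$ satisfies $\|v\|\le C(\|Zv\|+\|v\|_*)$.
\item[(ii)] For all $\lambda$, $\|Z_H^T\Pi_\lambda Z_H-\nu_H([0,\lambda])I\|\le\epsilon$ and $\|Z_H^T\Pi_\lambda\bar y\|\le\epsilon$.
\item[(iii)] We have $\tr(K^{-1})/N=1+o(1)$. Uniformly in $t\ge0$, $k_H(t)=k(t)+o(1)$ and
\[
\|e^{-tK}\bar y\|^2=\sigma^2k(2t)+\sum_Bw_j^{*2}k_{\alpha_j}(2t)+o(1).
\]
\item[(iv)] There is a subspace $U$ with $\mathrm{dist}(e^{-tK}v,U)\le e^{-\log^2N}\|v\|$ for all $t\ge0$ and all $v\in\mathrm{span}(Z_H,r(0))$. For all $u\in U$ and all $j\le P$,
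\[
\Big|\sum_i\zeta_{ij}^2u_i^2-\|u\|^2-2(z_j\cdot u)^2\Big|\le C\epsilon\|u\|^2,\qquad\sum_i\zeta_{ij}^4u_i^2\le C\|u\|^2 .
\]
\item[(v)] For all $r\ne0$, $\sum_{\alpha_j\le u_0}\alpha_j(z_j\cdot r)^2/\sum_i\zeta_{ij}^2r_i^2\le C\log^3N$.
\end{itemize}
\end{lemma}
\textbf{Proof.} We first restrict to an event of probability $1-o(1)$ that does not depend on $H$. On it, the bounds on $r(0)$ and $\zeta_{ij}$ hold, and in every column the empirical moments of orders $2,4,6$ are within $\epsilon$ of $1,3,15$. The latter follows from Markov's inequality with a high moment. By (F1) we may also assume the norm bounds in (i) and
\begin{equation}\label{eq:light}
\Big\|\sum_{j\notin H_0}w_j^{*2}z_jz_j^T\Big\|\le C/(N\epsilon^4).
\end{equation}
We allow $|H\setminus H_0|\le n+1$ in (i) and (ii). There are at most $\exp(CN\epsilon^8\log N)$ such sets. So it suffices to have failure probability $\exp(-cN\epsilon^6)$ for each fixed $H$.

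(i) Put $t_j=\min(2\alpha_j,1)\ge1-(1+\alpha_j)^{-2}$. Then $\sum_jt_j\ge(2-V)N\ge(1+\kappa)N$, and $H$ removes only $o(N)$ from this sum. So (F1) bounds the spectrum of $K$ below by some $\lambda_0$. The matrix $K$ is the sum of a matrix of bounded norm and one of rank at most $(1-\kappa/2)N$. Hence $\nu_H([0,C])\ge\kappa/2$, which gives the bound on $k_H$.

The coordinates absent from $\|\cdot\|_*$ form a set $S$ with $|S|\le(1-\kappa/3)N$. By (F1),
\[
c\|v_S\|\le\|Z_Sv_S\|\le\|Zv\|+C\|v\|_* .
\]
The remaining coordinates have norm at most $\sqrt{u_0}\|v\|_*$.

By \cite{mp}, $\nu$ is the limiting spectral measure when the number of samples is multiplied by $l\to\infty$ and each $\alpha_j$ is repeated $l$ times. Applying (F1) to these matrices gives the claim on its support. From $m(0)=1$ we get $\nu([0,2])\ge\lambda_0/2$, which bounds $k$ below.

(ii) The matrix $Z_H$ is independent of $(K,\bar y)$, and there are at most $N+1$ distinct projections $\Pi_\lambda$. Apply (F2) with $\ell\asymp N\epsilon^4$.

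(iii) Let $m_H(u)=\tr((K+u)^{-1})/N$, which is of order $1/(1+u)$ by (i). For $j\in B$ put $m_j(u)=z_j^T(K_{-j}+u)^{-1}z_j$. By (ii) for $H\cup\{j\}$ and interlacing, $m_j=(1+O(\epsilon))m_H$ for all $u\ge0$. The Sherman--Morrison formula gives
\[
z_j^T(K+u)^{-1}z_j=\frac{m_j}{1+\alpha_jm_j},\qquad
um_H+\frac1N\sum_B\frac{\alpha_jm_j}{1+\alpha_jm_j}=1 .
\]
So $m_H$ solves \eqref{eq:mp} up to $O(\epsilon)$. For $m$ of order $1/(1+u)$, the derivative of the left side of \eqref{eq:mp} with respect to $\log m$ is at least $c$. For $u\ge1$ this comes from the first term, and for $u\le1$ from $\sum_j\alpha_j/(1+\alpha_j)^2\ge\kappa N$. Hence, uniformly in $u\ge0$,
\[
m_H=(1+O(\epsilon))\,m,\qquad z_j^T(K+u)^{-1}z_j=(1+O(\epsilon))\frac m{1+\alpha_jm}.
\]
The functions $\lambda\mapsto u/(\lambda+u)$ span a dense subspace of $C_0[0,\infty)$. Approximate $e^{-\lambda}$ by them and substitute $t\lambda$ for $\lambda$. This gives $k_H=k+o(1)$ and $z_j^Te^{-tK}z_j=k_{\alpha_j}(t)+o(1)$, uniformly in $t$ and $j$.

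It remains to show, for all $\lambda$, that
\[
\bar y^T\Pi_\lambda\bar y=\sigma^2\nu_H([0,\lambda])+\sum_Bw_j^{*2}z_j^T\Pi_\lambda z_j+O(\epsilon),
\]
since we can then integrate against $e^{-2t\lambda}$. The terms that contain the label noise are covered by (F2). For the remaining term, multiply the columns $z_j$ by independent signs, which preserves $K$ and the law. We obtain a Rademacher quadratic form with a positive semidefinite matrix. Its trace is the displayed sum, which is at most $2$, and its norm is bounded by \eqref{eq:light}. So (F2) gives failure probability $\exp(-cN\epsilon^6)$.

(iv) Cover $[\lambda_0,N^C]$ by $O(\log N)$ disjoint intervals $I=(\lambda_1/2,\lambda_1]$. On each of them,
\[
e^{-t\lambda}=\sum_{l\ge0}e^{-t\lambda_1}\frac{(t\lambda_1)^l}{l!}\Big(1-\frac\lambda{\lambda_1}\Big)^l ,
\]
and the terms with $l>2\log^2N$ sum to at most $e^{-\log^2N}$. Let $U$ be spanned by the vectors $K^l1_I(K)v$, where $l\le2\log^2N$ and $v$ is $r(0)$ or a column of $Z_H$. Then $\dim U\preceq N\epsilon^4$.

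Rotating all columns and the noise vector simultaneously preserves their law and rotates $U$. So, given $z_j$, the projection of $U$ onto $z_j^\perp$ is uniformly distributed given its dimension. We may therefore realize $U$ inside $\mathrm{span}(z_j,G)$, where $G$ is as in (F2), is independent of $z_j$, and has $\preceq N\epsilon^4$ columns. Write $u=xz_j+Gv$. By (F2) and the moment bounds, up to errors $O(\epsilon)(x^2+\|v\|^2)$,
\[
\|u\|^2=x^2+\|v\|^2,\qquad(z_j\cdot u)^2=x^2,
\]
\[
\sum_i\zeta_{ij}^2u_i^2=3x^2+\|v\|^2,\qquad\sum_i\zeta_{ij}^4u_i^2=15x^2+3\|v\|^2 .
\]
This proves (iv).

(v) Let $\ell_0=\lceil32\log P\rceil$ and $\ell_1=\lceil96\log N\rceil$. Call $j$ exceptional for a set $I$ of samples if $\sum_{i\in I}\zeta_{ij}^2<|I|/2$. This has probability at most $e^{-|I|/16}$. The probability that some $I$ with $|I|\ge\ell_0$ has $\ell_1$ exceptional columns is at most
\[
\sum_{\ell\ge\ell_0}N^\ell P^{\ell_1}e^{-\ell\ell_1/16}=o(1).
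\]
Order the entries of $r$ by decreasing modulus. Let $r^{(0)}$ contain the first $\ell_0$ entries, and let $r^{(l)}$ contain those of rank in $(2^{l-1}\ell_0,2^l\ell_0]$. Put $A_j=\sum_i\zeta_{ij}^2r_i^2$. By Cauchy--Schwarz,
\[
(z_j\cdot r^{(l)})^2/A_j\le|\mathrm{supp}\,r^{(l)}|/N .
\]
So $\sum_{\alpha_j\le u_0}\alpha_j(z_j\cdot r^{(l)})^2/A_j\le C\log N$ for $l=0$. For $l\ge1$, let $I$ be the set of the first $2^{l-1}\ell_0$ entries. The columns exceptional for $I$ contribute at most $u_0\ell_1$ to this sum. The others have $A_j\ge\|r^{(l)}\|^2/2$ and contribute at most $C$ by (i). There are $O(\log N)$ blocks, so Cauchy--Schwarz over the blocks finishes the proof. \QED

\section{The small learning rate limit}\label{app:flow}
\textbf{Proof of Lemma~\ref{lem:flow}.} Constants may now depend on the training set. Almost surely $Y\neq0$, all $\zeta_{ij}$ are nonzero and $Z$ has rank $N$. Then $Q_j/\|r\|^2$, and hence $\omega_j$, is bounded above and away from zero. The right side of \eqref{eq:flow} is locally Lipschitz in the past of the path while $r\ne0$, and $\|r\|$ stays between two decaying exponentials. This gives existence, uniqueness and convergence to an interpolator.

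Let $q_j=s_j^2Q_j/b$, and consider in the time $u=\sum_n\eta_n$ the equation
\begin{equation}\label{eq:flow2}
d\theta/du=-\nabla L/\sqrt{\bar q}.
\end{equation}
For Adam, $\bar q$ is the current value of $q$. For AdaGrad it is the average of $q$ over $[0,u]$ with density $2u'/u^2$. Let $\bar\ell$ be the same average of $\|r\|^2$. The substitution $dt=\tau\sqrt{b/\bar\ell}\,du$ turns \eqref{eq:flow2} into \eqref{eq:flow}. For AdaGrad, note that $h=u\sqrt{\bar\ell}$ satisfies $dh/dt\propto\|r\|^2$ and $u\,du\propto h\,dt$, which gives the weight in \eqref{eq:mem}.

Fix a compact initial piece of the solution that ends with $L<\vartheta$, and a bounded neighbourhood of it on which all $q_j\ge c$. Stop the iterates when they leave this neighbourhood. All estimates below are coordinate-wise.

Put $W_n=\sum_{i\le n}\beta_2^{n-i}$, and let $\bar v_n$ be $v_n$ with $q(\theta_i)$ in place of $g_i^2$. The weights sum to $1$ and are at most $1/W_n$. Azuma's inequality gives
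\[
\Pr(|v_n-\bar v_n|>\delta)\le2e^{-c\delta^2W_n}.
\]
For $\beta_2\ge\beta_1$, Jensen's inequality gives $\bar g_n^2\le W_nv_n$. Hence
\[
\EE\big|\bar g_n/\sqrt{v_n}-\bar g_n/\sqrt{\bar v_n}\big|\le CW_n^{-1/2}.
\]
Over the time horizon, $\sum_n\eta_nW_n^{-1/2}\to0$. So $v_n$ may be replaced by $\bar v_n$.

For Adam, $g_n-\bar g_n=(W_n'-1)(\bar g_n-\bar g_{n-1})$, where $W_n'=\sum_{i\le n}\beta_1^{n-i}$ is monotone and bounded. Also $|\bar v_n-\bar v_{n-1}|\le C/W_n$. Summation by parts shows that replacing $\bar g_n$ by $g_n$ costs at most $C\eta(1+\sum_n1/W_n)\to0$. Finally, $\sum_n\eta_n(g_n-\nabla L(\theta_n))/\sqrt{\bar v_n}$ is a martingale with variance $O(\eta)$. Therefore, uniformly in $n$ and in probability,
\[
\theta_{n+1}=-\sum_{i\le n}\eta_i\nabla L(\theta_i)/\sqrt{\bar v_i}+o(1).
\]

The solution of \eqref{eq:flow2}, evaluated on the time grid, satisfies the same relation. For Adam the weights concentrate at the current time because $\eta/(1-\beta_2)\to0$. For AdaGrad, $u\sim2\eta\sqrt n$ turns uniform weights into the density $2u'/u^2$. The summands are Lipschitz in the past iterates, so Gronwall's inequality gives uniform convergence in probability. In particular, the neighbourhood is left only with vanishing probability. Since $L$ decreases strictly along the solution, the first iterate with $L\le\vartheta$ converges to the point of the solution with $L=\vartheta$. This point tends to $\theta_\infty$ as $\vartheta\to0$. \QED

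\end{document}
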